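# STABLE CHARACTERIZATIONS OF THE SOLUTION SETS OF GENERALIZED CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a pseudoconvex program are known to be the feasible points at which the derivative of the objective function towards a fixed solution vanishes. We turn this characterization into an error bound. Let the feasible set be compact and convex, and let the objective function be quasiconvex on it and of class $C^{k-1,1}$ (locally Lipschitz when $k=1$). If the program is semialgebraic or globally subanalytic, then near the solution set the absolute value of that derivative is at least a constant times the optimality gap raised to the power $1+1/k$. This exponent depends on neither dimension nor degree, and it is best possible for every $k$. In an arbitrary o-minimal structure at most a logarithmic factor is lost. For a $C^\infty$ pseudoconvex function, not necessarily definable, every exponent greater than $1$ is valid outside a set of levels of density zero at the optimal value.

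2020 *Mathematics Subject Classification:* 90C26, 90C31, 26B25, 03C64.

*Key words:* pseudoconvex function, quasiconvex function, solution set, error bound, o-minimal structure.

**1. Introduction.** Let $X\subset\mathbb R^n$ be open, let $S\subset X$ be compact and convex, and let $f:X\to\mathbb R$. We study the solution set $\overline S$ of the program

$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in S,$$

one solution $\overline x$ of which is known. Writing $h(x,u)$ for the one-sided directional derivative of $f$, we attach to each $z\in S$ its *gap* and its *residual*

$$\delta(z):=f(z)-f(\overline x),\qquad r(z):=-h(z,\overline x-z).$$

Descriptions of $\overline S$ through $\overline x$ go back to Mangasarian [11] for convex programs and to Jeyakumar and Yang [9] for pseudolinear ones. Ivanov [7, Theorem 3.1] gave six such descriptions for pseudoconvex programs. Their common core is that $r(z)=0$ forces $\delta(z)=0$. Quasiconvex programs were treated later by Suzuki and Kuroiwa [13, 14] and by Ivanov [8]. These results are equalities of sets, and they give no information about a point whose residual is only small.

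For convex functions $r\ge\delta$. The weaker inequality $r\ge c\delta$ is called quasar-convexity [6]. It does not follow from quasiconvexity, although sufficient conditions are known for strongly quasiconvex functions; see [1, Remark 5]. The closest general tool is the gradient inequality of Łojasiewicz and Kurdyka [10, 3]. Take a subanalytic Lipschitz function that is quasiconvex in a neighbourhood of $S$, and combine that inequality with a ball about $\overline x$ inscribed in a sublevel set. One gets $r\ge c\delta^2$ near $\overline S$, and $r\ge c\delta^{3/2}$ if $\nabla f$ is Lipschitz and vanishes at $\overline x$. This argument gains nothing from further smoothness. It also needs quasiconvexity outside $S$, which is not assumed in [7, Theorem 3.1].

Our main result needs quasiconvexity on $S$ only. For semialgebraic or globally subanalytic programs with $f\in C^{k-1,1}$ it gives

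$$r(z)\ge c\,\delta(z)^{1+1/k}\quad\text{near }\overline S.$$

If the gap grows at least like $\|z-\overline x\|^p$, the exponent improves to $1+\max\{0,\,1/k-1/p\}$. Unlike [7], we work with the ordinary directional derivative and impose regularity on the program. Restrictions of this kind are unavoidable. The axioms for the abstract derivative in [7] are preserved when it is multiplied by an arbitrary positive function of $x$, and a general $C^\infty$ pseudoconvex program admits no power bound (Example 5.1).

Section 2 collects definitions and three lemmas. Section 3 contains the main theorem, together with a variant for functions that are quasiconvex near $S$ and are assumed to have a polynomial expansion only at $\overline x$. In Section 4 we prove that the exponents are sharp. In Section 5 we drop definability and obtain, for smooth pseudoconvex programs, a bound on all levels outside a small exceptional set.

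**2. Preliminaries.** The function $f$ is *quasiconvex* on $S$ if its restriction to $S$ has convex sublevel sets. It is *pseudoconvex* on $S$ if $h(x,y-x)<0$ for all $x,y\in S$ with $f(y)<f(x)$. A differentiable pseudoconvex function is quasiconvex. We write $f\in C^{k-1,1}$ if the derivatives of order $k-1$ exist and are locally Lipschitz on $X$.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$ which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs belong to it, are called *definable*. The structure is *polynomially bounded* if each definable function of one variable is $O(t^N)$ at $+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. The exponential function generates an o-minimal structure that is not polynomially bounded. We call (P) *definable* if the restriction of $f$ to $S$ is definable.

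We shall use six standard facts. For the first four see [5, 12].

1. A definable function on $(0,\varepsilon)$ is monotone and of class $C^3$ on some interval $(0,\varepsilon')$.

2. A definable family of nonempty sets has a definable selection.

3. In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.

4. In a polynomially bounded structure, a positive definable function on $(0,\varepsilon)$ is asymptotic to $ct^\gamma$ as $t\downarrow0$, for some $c>0$ and $\gamma\in\mathbb R$.

5. A compact set of affine dimension $d\ge1$ contains affinely independent points $x_0,\dots,x_d$ such that each of its points equals $x_0+\sum_i u_i(x_i-x_0)$ with $|u_i|\le1$. (Take a simplex of maximal volume.)

6. The coefficients of a polynomial in two variables are bounded by its maximum modulus on $T:=\{u\in\mathbb R^2\mid u_1,u_2\ge0,\ u_1+u_2\le1\}$, times a constant depending only on the degree.

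By Fact 1, for a definable program $h$ exists in $[-\infty,+\infty]$ along every feasible direction, and $r$ is definable. If $f$ is quasiconvex on $S$, then it is nondecreasing along each segment of $S$ issuing from $\overline x$, so $r\ge0$. In this case the sets

$$K_t:=\{x\in S\mid\delta(x)\le t\},\qquad t>0,$$

are convex. We denote by $\|\cdot\|_t$ the Minkowski functional of $K_t-K_t$. It is a norm on the linear span of that set.

We say that (P) has *growth of order* $p\in(0,\infty)$ if $\delta(z)\ge c\|z-\overline x\|^p$ on $S$ for some $c>0$. Growth of order $p=\infty$ means that nothing is assumed, and then $1/p=0$. In both cases there is $D>0$ with

$$\|x-\overline x\|\le Dt^{1/p}\quad\text{for all}\quad x\in K_t.\tag{1}$$

In all proofs we normalize $\overline x=0$ and $f(\overline x)=0$, so that $\delta=f$. The letters $c$ and $C$ denote positive constants that do not depend on $t$ or on the points considered.

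The first lemma is an inequality of Landau–Kolmogorov type.

**Lemma 2.1.** *Let $f\in C^{k-1,1}$ be quasiconvex on $S$, let* (P) *have growth of order $p$, and put $\kappa=\max\{0,1/k-1/p\}$. There is $A\ge1$ such that for $0<t\le1$ and $x,x'\in K_t$*

$$|f(x)-f(x')|\le At^{1-\kappa}\|x-x'\|_t.\tag{2}$$

*If $k\ge2$ and $f\in C^2$, then moreover, for $w\in K_t-K_t$,*

$$|\langle\nabla f(x),w\rangle|\le At^{1-\kappa},\qquad|\langle w,\nabla^2f(x)w\rangle|\le At^{1-2\kappa}.\tag{3}$$

P r o o f. For $k=1$, inequality (2) follows from (1), since $f$ is Lipschitz on $S$ and $t^{1/p}\le t^{1-\kappa}$.

Let $k\ge2$ and $w=y-y'$ with $y,y'\in K_t$. Put $\theta=t^\kappa$ and

$$F(u)=f\big(x+\theta u_1(y-x)+\theta u_2(y'-x)\big).$$

On $T$ we have $0\le F\le t$. By (1), $F$ differs on $T$ from its Taylor polynomial of degree $k-1$ at the origin by at most $C(\theta t^{1/p})^k\le Ct$. By Fact 6, the coefficients of this polynomial are bounded by $Ct$.

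Since $(\partial_1-\partial_2)F(0)=\theta\langle\nabla f(x),w\rangle$, the first inequality in (3) follows, and integration along $[x,x']$ gives (2). For $k\ge3$ the second inequality in (3) follows in the same way from $(\partial_1-\partial_2)^2F(0)$. For $k=2$ it follows from (1) and the boundedness of $\nabla^2f$ on $S$. □

Next we select a curve of points with nearly the smallest residual on each level. The use of such a curve is borrowed from Kurdyka's proof of the gradient inequality [10]. Here its derivatives have to be measured in the varying norms $\|\cdot\|_t$.

**Lemma 2.2.** *Let* (P) *be definable and let $f$ be quasiconvex on $S$. Let $\psi$ be a function with $t^N\le\psi(t)\le1$ for some positive integer $N$ and all small $t>0$. Suppose that $x_j\in S$, $0<t_j:=\delta(x_j)\to0$ and $r(x_j)/\psi(t_j)\to0$.*

*Then there exist a $C^3$ curve $z:(0,t_0)\to S$ with $\delta(z(\sigma))=\sigma$, a constant $M$ and, for large $j$, compact intervals $J_j\subset[t_j/2,t_j]$ such that*

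$$\sup_{\sigma\in J_j}r(z(\sigma))=o(\psi(t_j)),\tag{4}$$

*and, with $t=t_j$ and $J=J_j$,*

$$|J|\ge\frac tM,\qquad\|z'(\sigma)\|_t\le\frac Mt,\qquad\|z''(\sigma)\|_t\le\frac M{t^2}\quad\text{for all}\quad\sigma\in J.\tag{5}$$

P r o o f. The positive levels that contain a point with finite residual form a definable set accumulating at $0$. This set therefore contains an interval $(0,t_0)$, on which

$$m(t):=\inf\{r(x)\mid x\in S,\ \delta(x)=t\}\tag{6}$$

is finite and definable. By Fact 2 there is a definable curve in $S$ with $\delta(z(\sigma))=\sigma$ and $r(z(\sigma))<m(\sigma)+\sigma^{N+1}$. Hence $r(z(t_j))=o(\psi(t_j))$.

After decreasing $t_0$, the curve is $C^3$ and $r(z(\cdot))$ is monotone. The latter function is nonnegative and tends to $0$ along $t_j$, so it is nondecreasing. Thus (4) holds for any choice of $J_j\subset[t_j/2,t_j]$.

Fix $t<t_0$ and let $I=[t/2,t]$. Fact 5, applied to $z(I)\subset K_t$, gives

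$$z(\sigma)=z(\sigma_0)+\sum_{i=1}^du_i(\sigma)v_i\quad(\sigma\in I),\qquad d\le n,\quad|u_i|\le1,\quad\|v_i\|_t\le1.$$

Each $u_i$ has the form $\langle\zeta,z(\cdot)\rangle+\text{const}$ with $\zeta\in\mathbb R^n$. By Fact 3, the sets $\{\sigma\mid\langle\zeta,z^{(l)}(\sigma)\rangle>0\}$, $l=2,3$, have a number of boundary points that is bounded independently of $\zeta$. Consequently $I$ contains an interval of length $\ell\ge ct$ on which each of the functions $u_i$ and $u_i'$ is convex or concave.

If a convex or concave function has modulus at most $b$ on an interval of length $\ell$, then its derivative has modulus at most $6b/\ell$ on the middle third. Using this twice, we get $|u_i'|\le6/\ell$ and $|u_i''|\le108/\ell^2$ on the middle ninth, which we take as $J$. This proves (5). □

The last lemma associates convex functions with a quasiconvex one. For $a>0$ and $x\in S$ let

$$P_a(x):=\int_0^1\big(\delta(\overline x+\lambda(x-\overline x))-a\big)_+\,\frac{d\lambda}{\lambda^2}.$$

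**Lemma 2.3.** *Let $f$ be continuous and quasiconvex on $S$. If $x,y\in S$ and $b\ge\max\{a,\delta(\frac{x+y}2)\}$, then*

$$P_a(x)+P_a(y)-2P_a\Big(\frac{x+y}2\Big)\ge P_b(x).$$

P r o o f. The integrals are finite, because the integrands vanish for small $\lambda$. Let $N_\ell$ be the Minkowski functional of the convex set $K_\ell\ni0$. Up to an endpoint, the set $\{\lambda\in(0,1]\mid f(\lambda x)>\ell\}$ is the interval from $\min\{1,1/N_\ell(x)\}$ to $1$. By Tonelli's theorem,

$$P_a(x)-P_b(x)=\int_a^b\big(N_\ell(x)-1\big)_+\,d\ell.$$

Thus $P_a-P_b$ is convex on $S$, and the left side of the required inequality is at least $P_b(x)+P_b(y)-2P_b(\frac{x+y}2)$. Finally, $P_b(y)\ge0$, and $P_b(\frac{x+y}2)=0$ because $f\le b$ on the segment $[0,\frac{x+y}2]$. □

**3. Stable characterizations of the solution set of a definable program.** Besides $r$, consider the residuals

$$r^*(z):=h(\overline x,z-\overline x)-h(z,\overline x-z),$$

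$$r^\#(z):=h(\overline x,z-\overline x)-\inf_{0<\lambda\le1}h(\overline x+\lambda(z-\overline x),\overline x-z).$$

If $f$ is quasiconvex on $S$, then $0\le r\le r^*\le r^\#$, and all three vanish on $\overline S$. In the notation of [7], their zero sets are $\tilde S=\tilde S_1$, $\tilde S\cap\hat S=S^*$ and $S^\#\cap\hat S=S^0$, respectively. Theorem 3.1 of [7] states that these sets equal $\overline S$ when $f$ is pseudoconvex. A lower bound for $r$ in terms of $\delta$ therefore makes all six characterizations quantitative at once.

**Theorem 3.1.** *Let $k\ge1$ be an integer and let $f\in C^{k-1,1}$ be quasiconvex on the compact convex set $S$. Let* (P) *be definable, with growth of order $p\in(0,\infty]$, and put $\kappa=\max\{0,1/k-1/p\}$. Then there are $c,\varepsilon>0$ such that*

$$r(z)\ge\frac{c\,\delta(z)^{1+\kappa}}{1+\kappa|\log\delta(z)|}\quad\text{whenever}\quad z\in S,\ \ 0<\delta(z)\le\varepsilon.\tag{7}$$

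*If the structure is polynomially bounded, the denominator can be omitted.*

P r o o f. Put $\psi(t)=t^{1+\kappa}/(1+\kappa|\log t|)$ and suppose that (7) fails for all $c$ and $\varepsilon$. Take the curve $z(\cdot)$ from Lemma 2.2. Fix $t=t_j\le1$ and $J=J_j=[\alpha,\beta]$, and write $P=P_{t/4}$. We shall estimate the second differences of $P$ along the curve from above and from below.

For $x\in K_t$ we have $\|x\|_t\le1$. By (2), $f(\lambda x)\le t/4$ for $0\le\lambda\le\lambda_0:=t^\kappa/(4A)$. Using (2) again, we obtain for $x,x'\in K_t$

$$|P(x)-P(x')|\le\int_{\lambda_0}^1At^{1-\kappa}\|x-x'\|_t\,\frac{d\lambda}\lambda=\Lambda\|x-x'\|_t,\qquad\Lambda:=At^{1-\kappa}\log(4At^{-\kappa}).\tag{8}$$

For small $\mu>0$ and $\sigma\in[\alpha+2\mu,\beta]$ put

$$y_\mu(\sigma)=\frac{z(\sigma)+z(\sigma-2\mu)}2,\qquad q_\mu(\sigma)=\frac{P(z(\sigma))+P(z(\sigma-2\mu))-2P(y_\mu(\sigma))}{\mu^2}.$$

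Lemma 2.3 shows that $q_\mu\ge0$, and (5) gives

$$\|y_\mu(\sigma)-z(\sigma-\mu)\|_t\le\frac{M\mu^2}{2t^2}.\tag{9}$$

Let $e(\sigma)=P(z(\sigma))-P(z(\sigma-\mu))$. By (5) and (8), $|e|\le\mu\Lambda M/t$ on $[\alpha+\mu,\beta]$. By (8) and (9),

$$q_\mu(\sigma)\le\frac{e(\sigma)-e(\sigma-\mu)}{\mu^2}+\frac{\Lambda M}{t^2}.$$

Integration gives the upper estimate

$$\int_{\alpha+2\mu}^\beta q_\mu\le\frac1{\mu^2}\Big(\int_{\beta-\mu}^\beta e-\int_{\alpha+\mu}^{\alpha+2\mu}e\Big)+\frac{\Lambda M}t\le\frac{3\Lambda M}t.\tag{10}$$

For the lower estimate take any $\rho>\sup_Jr(z(\cdot))$ and fix $\sigma\in(\alpha,\beta]$. By the definition of $r$,

$$f((1-u)z(\sigma))\ge\sigma-\rho u\quad\text{for all small }u\ge0.$$

By (2) and (9), the number $b:=f(y_\mu(\sigma))$ equals $\sigma-\mu+O(\mu^2)$ as $\mu\downarrow0$. In particular, $t/4\le b<\sigma$ for small $\mu$. For sufficiently small $\mu$, Lemma 2.3 now yields

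$$\mu^2q_\mu(\sigma)\ge P_b(z(\sigma))\ge\int_0^{(\sigma-b)/\rho}(\sigma-b-\rho u)\,du=\frac{(\sigma-b)^2}{2\rho}.$$

Hence $\liminf_{\mu\downarrow0}q_\mu(\sigma)\ge1/(2\rho)$. Fatou's lemma and (10) give $|J|/(2\rho)\le3\Lambda M/t$. Since $|J|\ge t/M$, we conclude that

$$\sup_Jr(z(\cdot))\ge\frac{t^2}{6M^2\Lambda}\ge\frac{\psi(t)}{6M^2A\log(4A)}.$$

This contradicts (4) and proves (7).

Now let the structure be polynomially bounded. We may assume $S\ne\overline S$, so that $\delta$ attains all small positive values. The function $m$ in (6) is then finite, definable and, by (7), positive near $0$. By Fact 4, $m(t)\sim c_1t^\gamma$ with $c_1>0$. Inequality (7) forces $\gamma\le1+\kappa$, and so $m(t)\ge ct^{1+\kappa}$ for small $t$. □

**Corollary 3.1.** *Under the hypotheses of Theorem* 3.1, *let $f$ be pseudoconvex on $S$ and, if $k=1$, regular in the sense of Clarke on $S$. Suppose that the structure is polynomially bounded or that $p\le k$. Then there is $C$ such that*

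$$\delta(z)\le C\,r(z)^{1/(1+\kappa)}\quad\text{for all}\quad z\in S,$$

*and the same holds with $r^*$ or $r^\#$ in place of $r$.*

P r o o f. Theorem 3.1 covers the points with $\delta(z)\le\varepsilon$. The derivative $h$ coincides with the Clarke derivative, which is upper semicontinuous [4], so $r$ is lower semicontinuous. By pseudoconvexity $r$ is positive on the compact set $\{z\in S\mid\delta(z)\ge\varepsilon\}$. It is therefore bounded away from zero there, while $\delta$ is bounded. □

When $f$ is quasiconvex in a neighbourhood of $S$, the logarithm disappears in every o-minimal structure. Smoothness is then needed only at the point $\overline x$, and its order may be any positive number.

**Theorem 3.2.** *Let $X$ be convex and let $f$ be quasiconvex on $X$. Suppose that for some $s>0$ and some polynomial $\Pi$*

$$f(x)=\Pi(x)+O(\|x-\overline x\|^s)\quad\text{in a neighbourhood of }\overline x.\tag{11}$$

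*Let* (P) *be definable, with growth of order $p\in(0,\infty]$, and put $\kappa=\max\{0,1/s-1/p\}$. Then there are $c,\varepsilon>0$ such that $r(z)\ge c\,\delta(z)^{1+\kappa}$ for all $z\in S$ with $\delta(z)\le\varepsilon$.*

P r o o f. Suppose not, and apply Lemma 2.2 with $\psi(t)=t^{1+\kappa}$. Let $t=t_j$ and $J=J_j$ with $j$ large.

Put $\theta=c_0t^\kappa$, where $c_0\in(0,1]$. By (1), the points of $\theta(K_t-K_t)$ have norm at most $2c_0Dt^{1/s}$. By (11) we can fix $c_0$, independently of $j$, so that this set lies in $X$ and $|f-\Pi|\le t/8$ on it. In particular, $|\Pi|\le2t$ on $\theta K_t$.

For $y,y'\in K_t$, the polynomial $u\mapsto\Pi(\theta(u_1y+u_2y'))$ vanishes at the origin and is bounded by $2t$ on $T$. By Fact 6 there is $\gamma\in(0,1]$, depending only on the degree of $\Pi$, such that its modulus at $(\gamma,-\gamma)$ is at most $t/8$. Hence

$$f\le t/4\quad\text{on}\quad\gamma\theta(K_t-K_t).\tag{12}$$

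Let $\sigma$ be an interior point of $J$ and let $\tau=\gamma\theta t/(2M)$. For small $\lambda>0$ put

$$\mu=\frac{\lambda\tau}{1-\lambda},\qquad v=\frac\tau\mu\big(z(\sigma)-z(\sigma-\mu)\big).$$

By (5), $\|v\|_t\le\gamma\theta/2$, so (12) gives $f(v)\le t/4<\sigma-\mu$. Moreover,

$$(1-\lambda)z(\sigma)=(1-\lambda)z(\sigma-\mu)+\lambda v.$$

Quasiconvexity on $X$ yields $f((1-\lambda)z(\sigma))\le\sigma-\mu\le\sigma-\lambda\tau$. Thus $r(z(\sigma))\ge\tau=\gamma c_0t^{1+\kappa}/(2M)$, contrary to (4). □

**4. Sharpness of the exponents.** The bounds of Section 3 are linear when the order of growth does not exceed the order of smoothness. We now show that in all other cases their exponents cannot be lowered, even for semialgebraic pseudoconvex programs in the plane.

**Theorem 4.1.** *Let $0<s<p\le\infty$ and $\vartheta<1+1/s-1/p$. There exist a continuous semialgebraic function $f$, quasiconvex and pseudoconvex on $\mathbb R^2$, and a compact convex semialgebraic set $S$ such that:*

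a) *$\overline x=0$ solves* (P), *and* (P) *has growth of order $p$;*

b) *$f$ satisfies* (11) *with $\Pi=0$, and $f\in C^k(\mathbb R^2)$ for every positive integer $k\le s$;*

c) *$0<\delta(z)\to0$ and $r(z)/\delta(z)^\vartheta\to0$ along a curve in $S$.*

P r o o f. If $p$ is finite, we may decrease it slightly and assume that it is rational. Choose rational numbers $a\in(0,1)$ and $q$ with

$$(1+a)s<q<p,\qquad\vartheta<1+1/q-1/p.$$

For $x_1\in\mathbb R$ and $t>0$ put

$$W=\sqrt{x_1^2t^{-2a}+t^2},\qquad H(x_1,t)=W-2t.$$

The function $H$ is convex in $x_1$. Since $W\ge t$,

$$-\partial_tH=2-(1+a)\frac tW+a\frac Wt\ge a\frac Wt.\tag{13}$$

As $t\to\infty$, $H$ tends to $-\infty$. As $t\downarrow0$, it tends to $+\infty$ if $x_1\ne0$, while $H(0,t)=-t$. So for $x=(x_1,x_2)$ outside the ray $Z=\{0\}\times[0,\infty)$, the equation $H(x_1,t)=x_2$ has a unique root $t=g(x)>0$. Set $g=0$ on $Z$, and let $f=g^q$.

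For $t>0$ we have $\{g\le t\}=\{x_2\ge H(x_1,t)\}$, and likewise with strict inequalities. Hence $f$ is continuous, quasiconvex and semialgebraic. Outside $Z$ it is smooth, and its gradient does not vanish because $\partial_2g=1/\partial_tH$. If $f(y)<f(x)$, then $x\notin Z$ and $\langle\nabla f(x),y'-x\rangle\le0$ for all $y'$ near $y$. The inequality is therefore strict at $y$, so $f$ is pseudoconvex.

We prove b). From $x_2+2g=W\le|x_1|g^{-a}+g$ we get $g^{1+a}\le|x_1|+|x_2|$ when $g\le1$. Thus $f(x)=O(\|x\|^s)$.

Next write $W=t\phi(x_1t^{-1-a})$, where $\phi(u)=\sqrt{1+u^2}$ satisfies $|\phi^{(j)}|\le C_j\phi^{1-j}$. At $t=1$, each partial derivative of $W$ is a linear combination of terms $x_1^i\phi^{(j)}(x_1)$ with $i\le j$. So at $t=1$ every derivative of positive order of $H(x_1,t)-x_2$ is $O(\phi(x_1))$, whereas $|\partial_tH|\ge a\phi(x_1)$ by (13). Implicit differentiation shows that each partial derivative of $g$, and hence of $f$, is bounded on the curve $\{g=1\}$. Since $g(\lambda^{1+a}x_1,\lambda x_2)=\lambda g(x)$ for $\lambda>0$, it follows that

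$$|\partial_1^i\partial_2^jf|\le C_{ij}\,g^{\,q-(1+a)i-j}\quad\text{outside }Z.\tag{14}$$

For $i+j\le s$ these derivatives tend to zero at $Z$. As $Z$ lies in a line, $f\in C^k(\mathbb R^2)$ for $k\le s$.

To prove a) and c), observe that $x_1\partial_1H-x_2=2g-g^2/W$ at $t=g(x)$. Together with (13) this gives

$$\langle\nabla g(x),x\rangle=\frac{x_1\partial_1H-x_2}{-\partial_tH}\le\frac{2g^2}{aW}.\tag{15}$$

Put $b=q/p\in[0,1)$ and, for small $t>0$,

$$z(t)=\big(t^a\sqrt{t^{2b}-t^2},\ t^b-2t\big).$$

At this point $g=t$ and $W=t^b$. If $p=\infty$, take $S=[0,1]^2$, which contains $z(t)$. If $p<\infty$, take

$$S=\{x\in[0,1]^2\mid x_1\ge x_2^{1+a/b}\}.$$

This set also contains $z(t)$, because $\sqrt{t^{2b}-t^2}\ge t^b-2t$ and $t^a\ge(t^b-2t)^{a/b}$.

In the second case we must check the growth. Each $x\in S\setminus\{0\}$ satisfies $x_1\le g^a(x_2+2g)$, and $g$ is bounded on $S$. If $x_2\le g$, then $\|x\|\le Cg$. If $x_2>g$, then $x_2^{1+a/b}\le x_1\le3g^ax_2$, so $x_2\le Cg^b$ and $x_1\le Cx_2$. Thus $\|x\|\le Cg^b=Cf^{1/p}$ on $S$, which proves a).

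Finally, $\delta(z(t))=t^q$, and (15) gives

$$r(z(t))\le\frac{2q}a\,t^{q+1-b}=\frac{2q}a\,\delta(z(t))^{1+1/q-1/p}.$$

This proves c). □

**Remark 4.1.** For $s\ge1$ we have $\nabla f(0)=0$ in this construction, so the exponents are sharp for $r^*$ as well. The residual $r^\#$, which uses the whole segment, behaves differently. For differentiable $f$ the mean value theorem gives $r^\#\ge\delta$.

**Remark 4.2.** For $f\in C^\infty$, Theorem 3.1 allows every exponent greater than $1$. In a polynomially bounded structure Fact 4 then permits passage to the limit, but in general the exponent $1$ fails. Indeed, with $g$ as above, $f=\exp(-g^{-1/2})$, extended by zero on $Z$, is pseudoconvex and definable in the structure generated by the exponential function. It is $C^\infty$ because $g$ satisfies (14) with $q=1$. On $S=[0,1]^2$, along the curve with $b=0$, inequality (15) gives $r/\delta\le t^{1/2}/a\to0$.

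**Example 4.1.** *Without quasiconvexity, the equality of $\overline S$ and the zero set of $r$ implies no universal exponent, even for polynomials.* For an integer $N\ge3$ let

$$f(x)=\tfrac12x_2^2-\tfrac23x_1^2x_2+\tfrac14x_1^4+\tfrac1{2N}x_1^{2N},\qquad S=[-1,1]^2.$$

Then $\langle\nabla f(x),x\rangle=(x_2-x_1^2)^2+x_1^{2N}$. So the origin is the only solution and the only zero of $r$. On the parabola $x_2=x_1^2$ we have $\delta\ge x_1^4/12$, and hence $r\le(12\delta)^{N/2}$.

**5. Stable characterizations of the solution set of a smooth pseudoconvex program.** We now drop definability. A power bound on all levels is then impossible.

**Example 5.1.** Let $S=[0,1]$, $\overline x=0$ and

$$f(x)=\int_0^xe^{-1/|u|}\big(\sin^2(1/u)+e^{-1/u^2}\big)\,du.$$

This function is $C^\infty$ and increasing on $\mathbb R$, and it is pseudoconvex on $S$. At $z_j=1/(j\pi)$ we have $r(z_j)\le e^{-j^2\pi^2}$, whereas

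$$\delta(z_j)\ge\int_{j\pi}^{(j+1)\pi}e^{-v}v^{-2}\sin^2v\,dv\ge cj^{-2}e^{-j\pi}.$$

Thus $r(z_j)/\delta(z_j)^\vartheta\to0$ for every $\vartheta$. In particular, the one-dimensional criterion for quasar-convexity in [6, Observation 1] needs an additional hypothesis.

The levels containing such points are nevertheless rare. To show this we use Yomdin's method of polynomial approximation and his quantitative Sard theorem for polynomials [15, 16], which we quote.

**Lemma 5.1.** *Given $d$ and $k$, there is $N$ with the following property. Let $G$ be a polynomial on $\mathbb R^d$ of degree less than $k$, and let $\gamma>0$. Then the values of $G$ at those points of a ball of radius $\eta$ where $\|\nabla G\|\le\gamma$ can be covered by $N$ intervals of length $\gamma\eta$.*

**Theorem 5.1.** *Let $k>n$ be an integer, and let $f\in C^k(X)$ be pseudoconvex on the compact convex set $S$. There are a set $B\subset(0,1]$ and a constant $C$ such that*

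$$r(z)\ge\delta(z)^{\frac{k+n}{k-n}}\quad\text{for all }z\in S\text{ with }\delta(z)\in(0,1]\setminus B,$$

*and the outer Lebesgue measure of $B\cap(0,t]$ is at most $Ct^{1+\frac n{k(k-1)}}$ for $0<t\le1$. In particular, if $f\in C^\infty$ and $\vartheta>1$, then $r\ge\delta^\vartheta$ outside a set of levels of density zero at $0$.*

P r o o f. Let $B$ be the set of levels in $(0,1]$ that contain a point violating the inequality. Fix $t\le1$ and a point $z\in S$ with $t/2\le\delta(z)\le t$. We first show that

$$\langle\nabla f(z),w\rangle^2\le C\,r(z)\,t^{1-2/k}\quad\text{for all}\quad w\in K_t-K_t.\tag{16}$$

Denote by subscripts the derivatives of $f$ in the fixed directions $z$ and $w$. At a point $x\in S$ with $f_z(x)\ne0$ put $\nu=f_w/f_z$. Then

$$f_{ww}-2\nu f_{zw}+\nu^2f_{zz}\ge0.\tag{17}$$

This is the classical second-order condition for quasiconvexity (cf. [2]). If it failed at a relative interior point of $S$, then $f$ would have a strict local maximum there along the direction $w-\nu z$. It extends to the other points by continuity.

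By the mean value theorem, $f_z(\lambda_0z)=\delta(z)$ for some $\lambda_0\in(0,1)$. Therefore $f(\lambda z)>0$ for $\lambda_0<\lambda\le1$, and pseudoconvexity gives $f_z(\lambda z)>0$ on $[\lambda_0,1]$. On this interval (17) yields

$$\frac d{d\lambda}\,\frac{f_w(\lambda z)^2}{f_z(\lambda z)}=2\nu f_{zw}-\nu^2f_{zz}\le f_{ww}(\lambda z).$$

We integrate from $\lambda_0$ to $1$ and apply (3) with $p=\infty$:

$$\frac{f_w(z)^2}{r(z)}\le\frac{A^2t^{2-2/k}}{t/2}+At^{1-2/k}.$$

This is (16).

Define $\eta\in(0,1]$ by $\eta^{k-1}=t^{\frac k{k-n}-\frac1k}$. If $z$ violates the inequality of the theorem, then (16) gives

$$|\langle\nabla f(z),w\rangle|\le C\eta^{k-1}\quad\text{for all}\quad w\in K_t-K_t.\tag{18}$$

Apply Fact 5 to $K_t$, and put $F(u)=f\big(x_0+\sum_iu_i(x_i-x_0)\big)$. In these coordinates $K_t$ becomes a convex set $U\subset[-1,1]^d$ with $d\le n$. The derivatives of $F$ of order $k$ are bounded on $U$ independently of $t$. By (18), every element of $B\cap[t/2,t]$ is a value of $F$ at a point of $U$ where $\|\nabla F\|\le C\eta^{k-1}$.

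Cover $U$ by at most $C\eta^{-n}$ balls of radius $\eta$ with centres in $U$. In one such ball, let $G$ be the Taylor polynomial of $F$ of degree $k-1$ at the centre. On the part of $U$ inside the ball,

$$|F-G|\le C\eta^k,\qquad\|\nabla F-\nabla G\|\le C\eta^{k-1}.$$

By Lemma 5.1, the values in question that come from this ball lie in $N$ intervals of length $C\eta^k$. Hence the outer measure of $B\cap[t/2,t]$ is at most

$$C\eta^{k-n}=Ct^{1+\frac n{k(k-1)}}.$$

Summing over $t,\,t/2,\,t/4,\dots$ proves the first assertion. The second follows by choosing $k$ with $(k+n)/(k-n)\le\vartheta$. □

**Remark 5.1.** We do not claim that the exponent in Theorem 5.1 is optimal for finite $k$. We also do not know whether the logarithm in (7) is needed in structures that are not polynomially bounded.
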